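# A Sharp Threshold for Stochastic Variance-Reduced Monte Carlo Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a strongly log-concave finite sum can be sampled in a few passes over the data. Let the potential be an average of $n$ functions on $\mathbb R^d$, with condition number $\kappa$ under average smoothness. We give a kinetic sampler that, from a warm start, reaches accuracy $\epsilon$ in total variation and 2-Wasserstein distance with $\tilde O\big(n^{\delta}(n+\kappa\sqrt{n+d})\big)$ component gradients, for every fixed $\delta>0$. We also prove a lower bound for all randomized algorithms. For $n^{\Omega(1)}\le d\le n^{3/2}$, the two results show that $n^{o(1)}$ passes suffice **if and only if** $\kappa\le n^{1+o(1)}/\sqrt{n+d}$. The threshold for optimization is $\kappa\approx\sqrt n$. The two thresholds therefore agree up to $d=n$ and separate polynomially beyond it.

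## 1 Introduction

Bayesian learning requires samples from a density $\pi\propto e^{-f}$ on $\mathbb R^d$ whose potential is an average over data,
$$f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
One gradient of $f$ costs $n$ component gradients, or one *pass*. Suppose that $f$ is $\mu$-strongly convex and the components are $L$-smooth, and put $\kappa=L/\mu$. Full-gradient methods need a number of passes that is polynomial in $\kappa$. Variance reduction is meant to remove this dependence. In optimization it does: even with nonconvex components, $\tilde O(n+n^{3/4}\sqrt\kappa)$ gradients suffice (Allen-Zhu, 2018), and this is optimal for linear-span methods under average smoothness (Zhou & Gu, 2019). Thus $\tilde O(1)$ passes find the minimizer whenever $\kappa\le\sqrt n$, in every dimension.

Zou, Xu & Gu (2018) brought variance reduction to Hamiltonian Monte Carlo. Their SVR-HMC algorithm has gradient complexity
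$$\tilde O\big(n+\kappa^2d^{1/2}/\epsilon+\kappa^{4/3}d^{1/3}n^{2/3}/\epsilon^{2/3}\big).$$
At fixed accuracy, this is $\tilde O(1)$ passes when $\kappa\le(n/d)^{1/4}$. The bound $\tilde O(n+\kappa\sqrt{nd})$ of Chen et al. (2026) extends the range to $\kappa\le(n/d)^{1/2}$. Both ranges are empty once $d>n$. Yet full-gradient sampling is now known to need only $d^{o(1)}$ queries at fixed $\kappa$ (OpenAI, 2026), so it is unclear whether the dimension should matter at all. This leads to the question:

**For which $n$, $d$ and $\kappa$ can stochastic gradients produce a sample in a few passes?**

We answer it for warm starts, average smoothness, and all polynomial dimensions up to $n^{3/2}$.

**Our Contributions**

- We propose a sampler with complexity $n+\kappa\sqrt{n+d}$, up to $n^{\delta}$ and logarithmic factors. Its dependence on $1/\epsilon$ is polylogarithmic. It uses a single snapshot and keeps a record of the impulse delivered by each component. The analysis rests on a new operator-norm bound for the matrix of component gradients.
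- We prove that polynomially many passes are necessary as soon as $\kappa$ is polynomially larger than $n/\sqrt{n+d}$, for $n^{\Omega(1)}\le d\le n^{3/2}$. This holds for every randomized algorithm, even one given the minimizer and a warm start.

**Notation** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. We use $\partial_u$ for a directional derivative and put $a^\pm=\max\{\pm a,0\}$. Total variation and 2-Wasserstein distance are $\mathrm{TV}$ and $\mathcal W_2$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides powers of $\log(nd\kappa/\epsilon)$.

## 2 Related Work

The control variate of Johnson & Zhang (2013) was applied to Langevin and Hamiltonian samplers by Dubey et al. (2016), Chatterji et al. (2018) and Zou et al. (2018). Hu et al. (2021) obtained optimal rates for approximating the underdamped Langevin *path*. Their lower bound does not apply to general samplers. High-accuracy finite-sum samplers were given by Lee et al. (2021), for convex components, and by Chen et al. (2026).

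Our algorithm modifies the bouncy particle sampler (BPS) of Bouchard-Côté et al. (2018), with subsampling and control variates as in Bierkens et al. (2019). Its feedback rule is related to the self-balancing walk of Alweiss et al. (2021). The mixing proof uses the hypocoercive test function of Dolbeault et al. (2015); see Andrieu et al. (2021) and Lu & Wang (2022) for hypocoercivity of BPS. We use that function to bound a smallest singular value, as in Chatterjee (2023). Our matrix estimate follows the martingale method of Eldan (2013).

Lower bounds are known for exact gradients (Chewi et al., 2023) and for noisy gradients (Chatterji et al., 2022; Chen et al., 2026). The closest in technique is Zhou & Suzuki (2026). They use Gaussian fields with tensor features, energy tests, smooth gates and a second-moment argument to prove a superpolylogarithmic full-gradient bound. We use all four ideas. We also use planting (Achlioptas & Coja-Oghlan, 2008), and the familiar fact that average smoothness allows a large term to be placed in a few components. The new parts of our lower bound are a hidden convex wall and a multiscale count of the walls that an algorithm can inspect.

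**Table 1.** Gradient complexity, omitting logarithmic and subpolynomial factors. The earlier results assume individual smoothness, or smoothness of $f$ in the full-gradient case. They do not need a warm start.

| Method | Complexity | Few passes at fixed $\epsilon$ |
|---|---|---|
| Zou et al. (2018) | $n+\kappa^2d^{1/2}/\epsilon+\kappa^{4/3}d^{1/3}n^{2/3}/\epsilon^{2/3}$ | $\kappa\le(n/d)^{1/4}$ |
| Lee et al. (2021) | $n+\kappa d+\kappa\sqrt{nd}$ | $\kappa\le(n/d)^{1/2}$ |
| Chen et al. (2026) | $n+\kappa\sqrt{nd}$ | $\kappa\le(n/d)^{1/2}$ |
| Guo et al. (2026), full gradients | $n\kappa$ | $\kappa=n^{o(1)}$ |
| This paper, warm start | $n+\kappa\sqrt{n+d}$ | $\kappa\le n/\sqrt{n+d}$ |

## 3 The Proposed Algorithm

Rescale so that $\mu=1$ and $L=\kappa$. Given a snapshot $\tilde x$, let $J(x)\in\mathbb R^{n\times d}$ have rows
$$J_i(x)=\frac1n\big(\nabla f_i(x)-\nabla f_i(\tilde x)+\nabla f(\tilde x)\big),\qquad\text{so that}\qquad J(x)^\top\mathbf 1=\nabla f(x).$$

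The state consists of a position $x$, a velocity $v$, and a vector $z\in\mathbb R^n$. The entry $z_i$ measures the impulse that component $i$ still owes. It grows at unit speed, and it changes whenever that component acts on the velocity. For a positive definite matrix $V$, a *bounce of type $i$* is the update
$$(v,z)\leftarrow(v,z)-\frac{2a_i}{\|J_i(x)\|^2+V_{ii}}\,\big(J_i(x),e_i\big),\qquad a_i=\langle J_i(x),v\rangle+(Vz)_i. \tag{1}$$

Every bounce preserves $v-J(x)^\top z$. This quantity serves as a momentum that the random choice of components cannot disturb. We choose $V$ to dominate the Gram matrix $JJ^\top$, which keeps the correction $J^\top z$ small.

**Algorithm 1** Balanced BPS

*Parameters:* an integer $p\ge2$, $B=C_pn^{1/p}\log^p(3d)$, $\Lambda=C_p'\log(2nd\kappa/\epsilon)$ and $Q=\lceil B^2\Lambda\rceil$. Here $C_p\ge1$ is the constant of Lemma B.1, and $C'_p$ is sufficiently large.

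1. Draw $\tilde x,y_1,\dots,y_Q$ and the initial $x$ independently from the warm start.
2. Set $V=64B\Lambda^2\big(\frac1Q\sum_jJ(y_j)J(y_j)^\top+\frac{L^2}{n}I\big)$ and $\lambda_i=\Lambda\sqrt{V_{ii}}$.
3. Draw $(v,z)\sim N(0,I)\otimes N(0,V^{-1})$. Let $T$ be a sum of $\lceil\Lambda\rceil$ independent exponential variables of mean $500$.
4. For time $T$, follow $\dot x=v$, $\dot v=0$, $\dot z=\mathbf 1$, with the following events.
   - At rate $\lambda_i$, query $\nabla f_i(x)$ and apply (1) with probability $\min\{1,a_i^+/\lambda_i\}$.
   - At rate $1$, redraw $(v,z)$ as in step 3.
5. Output $x$ if $\|x-\tilde x\|\le2(\sqrt d+\Lambda)$. Otherwise output $\tilde x$.

## 4 Main Theory

**Assumption 4.1 (Average smoothness).** For all $x,y$,
$$\frac1n\sum_{i}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.$$

**Assumption 4.2 (Strong convexity).** The average $f$ is $\mu$-strongly convex.

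Both conditions follow from those of Zou et al. (2018). The components need not be convex.

**Assumption 4.3 (Warm start).** The algorithm can draw independent samples from a distribution $\pi_0$ with $\pi_0\le3\pi$.

An algorithm knows $n,d,L,\mu$ and may be randomized and adaptive. A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$ at cost $1$. A draw from $\pi_0$ is charged one pass, that is, cost $n$.

### 4.1 Gradient Complexity of Balanced BPS

**Theorem 4.4.** Fix $\delta>0$ and an integer $p\ge\max\{2,2/\delta\}$. Under Assumptions 4.1–4.3, for every $\epsilon\in(0,1/2)$, the output law $\hat\pi$ of Algorithm 1 satisfies $\mathrm{TV}(\hat\pi,\pi)\le\epsilon$ and $\sqrt\mu\,\mathcal W_2(\hat\pi,\pi)\le\epsilon$. Its expected cost is
$$\tilde O\Big(n^\delta\big(n+\kappa\sqrt{n+d}\big)\Big),$$
where the hidden constant and the power of the logarithm depend only on $p$.

### 4.2 A Lower Bound and the Threshold

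Define
$$\kappa_*=\min\Big\{\sqrt n,\ \max\Big\{\frac{n}{\sqrt d},\ \frac{\sqrt n}{d^{1/6}},\ 1\Big\}\Big\}.$$
For $d\le n^{3/2}$ we have $\kappa_*=n/\sqrt{\max\{n,d\}}$.

**Theorem 4.5.** There is a universal constant $C$ with the following property. Suppose that
$$K\ge C,\qquad d\ge400K^4,\qquad\kappa\ge K^5\kappa_*\log^9d.$$
Consider an algorithm that achieves $\mathrm{TV}\le1/4$ or $\sqrt\mu\,\mathcal W_2\le1/10$ on every instance satisfying Assumptions 4.1–4.3. Its expected cost is at least $nK/C$ on some instance whose minimizer is the origin.

**Corollary 4.6.** Fix $0<a\le3/2$, $b\ge0$ and $0<\epsilon\le1/10$. Let $d=\lfloor n^a\rfloor$ and $\kappa=n^b$. Under Assumptions 4.1–4.3, accuracy $\epsilon$ in $\mathrm{TV}$ or $\sqrt\mu\,\mathcal W_2$ is attainable at cost at most $n^{1+o(1)}$ if and only if
$$b\le\min\{1/2,\ 1-a/2\}.$$

**Remark 4.7.** There are three regimes.

- When $n^{\Omega(1)}\le d\le n$, the threshold is $\kappa\approx\sqrt n$, as in optimization. The previous guarantee was smaller by a factor $\sqrt d$.
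- When $n<d\le n^{3/2}$, the threshold is $\kappa\approx n/\sqrt d$. For $\kappa$ polynomially above this value and at most $\sqrt n$, optimization takes $\tilde O(1)$ passes and sampling takes $n^{\Omega(1)}$. In particular, the term $\kappa\sqrt d$ in Theorem 4.4 cannot be replaced by $\kappa d^{1/2-c}$ or $\kappa^{1-c}\sqrt d$.
- When $d>n^{3/2}$, both theorems apply, but their thresholds no longer meet.

## 5 Conclusions and Future Work

For warm starts and average smoothness, few-pass sampling is possible exactly up to $\kappa\approx n/\sqrt{n+d}$, throughout $n^{\Omega(1)}\le d\le n^{3/2}$. Several questions remain. We do not prove the upper bound from a cold start, or the lower bound under individual smoothness. We also leave open the threshold for $d>n^{3/2}$ and the exact number of passes above the threshold.

## A Proof of Main Theory

### A.1 Proof of Theorem 4.4

Take $\mu=1$, and let $x^*$ minimize $f$. Every 1-strongly log-concave measure is a 1-Lipschitz image of $N(0,I)$ (Caffarelli, 2000). Hence, under $\pi$, a 1-Lipschitz function has variance at most $1$ and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Integration by parts gives $\mathbb E_\pi\|x-x^*\|^2\le d$.

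Put $\sigma^2=L^2/n$. Assumption 4.1 and the symmetry of the Hessians give, almost everywhere and for all $u$,
$$\sum_{k=1}^d\|(\partial_kJ)u\|^2\le\sigma^2\|u\|^2,\qquad\|\partial_uJ\|_F\le\sigma\|u\|. \tag{2}$$
Let $\alpha(x)=\|V^{-1/2}J(x)\|$. Since $V\succeq\Lambda^2\sigma^2I$, this function is $1/\Lambda$-Lipschitz.

**Lemma A.1.** With probability at least $1-ne^{-c\Lambda}$ over the choice of $\tilde x$ and $V$, we have $\pi(\alpha\ge1/2)\le e^{-c\Lambda^2}$. Moreover,
$$\mathbb E\sum_i\lambda_i\le C\Lambda^2\sqrt B\,\kappa\sqrt{n+d}.$$

Condition on $\tilde x$ and $V$. We analyze an *auxiliary process* that is modified where $\alpha$ is large. Put $\omega=\min\{1,(2-\alpha)^+\}$ and $\bar J=\omega J$, so that $\|V^{-1/2}\bar J\|\le2$ everywhere. The process follows the flow
$$\dot x=v,\qquad\dot v=-(1-\omega(x))\nabla f(x),\qquad\dot z=\mathbf 1.$$
It makes the bounce (1) at rate $a_i^+$, with $\bar J$ in place of $J$ throughout. It redraws $(v,z)$ at rate $1$.

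**Lemma A.2.** The auxiliary process does not explode and preserves $\bar\pi=\pi\otimes N(0,I)\otimes N(0,V^{-1})$. The same holds without redraws.

**Lemma A.3.** Running the auxiliary process for an independent exponential time of mean $500$ at least halves the $L^2(\bar\pi)$ distance of its relative density from $1$.

*Proof of Theorem 4.4.* Work on the event of Lemma A.1, and initialize the auxiliary process as in Algorithm 1. By Lemma A.2, its law is at most $3\bar\pi$ at all times. By Lemma A.3, its law at time $T$ is within $2^{-\Lambda}$ of $\bar\pi$ in total variation.

Couple it with Algorithm 1. The two agree until the auxiliary process reaches $\{\alpha\ge1\}$ or makes an excess bounce. Excess bounces of type $i$ occur at rate $(a_i-\lambda_i)^+$.

To bound the first event, let $\varrho=\min\{1,(2\alpha-1)^+\}$. Then
$$\mathbb E\sup_{t\le T}\varrho(x_t)\le\mathbb E\varrho(x_0)+\mathbb E\int_0^T|\langle\nabla\varrho(x_t),v_t\rangle|\,dt\le C\Lambda\,\pi(\alpha\ge1/2).$$

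For the second event, note that $\|\bar J_i\|^2\le4V_{ii}$. Under $\bar\pi$ and given $x$, the variable $a_i$ is therefore centered Gaussian with variance at most $5V_{ii}$. The expected number of excess bounces is at most $C\Lambda e^{-\Lambda^2/10}\sum_i\lambda_i$.

Step 5 changes the output of the auxiliary process with probability at most $6e^{-\Lambda^2/2}$. Averaging over $\tilde x$ and $V$ gives $\mathrm{TV}(\hat\pi,\pi)\le e^{-c\Lambda}$, once $C_p'$ is large.

By step 5, both $\hat\pi$ and $\pi$ have fourth moment about $x^*$ at most $C(d+\Lambda^2)^2$. A maximal coupling and the Cauchy–Schwarz inequality give
$$\mathcal W_2^2(\hat\pi,\pi)\le C(d+\Lambda^2)e^{-c\Lambda/2}.$$
Both accuracy claims follow.

The expected cost is at most
$$CnQ+\mathbb ET\cdot\mathbb E\sum_i\lambda_i\le C\big(nB^2\Lambda+\Lambda^3\sqrt B\,\kappa\sqrt{n+d}\big).$$
Since $B^2=\tilde O(n^{2/p})$, this is the stated bound. ∎

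### A.2 Proof of Theorem 4.5

The hard target has a steep wall at zero in every coordinate. One unknown wall is moved back, but only near points that pass a family of tests, and only a few components show the change. A point that passes the tests touches an $O(1/K)$ fraction of the walls. The tests make it cost $\Omega(n)$ queries to inspect another such fraction.

We may assume that $n$ is a power of two. Otherwise, use the largest power of two $n'\le n$, multiply those components by $n/n'$, and set the others to zero. This increases $L$ by at most $\sqrt2$. By rescaling, it suffices to treat $\mu=3/4$. Throughout the lower bound, $\ell=\log d$, and $o(1)$ tends to zero as $K\to\infty$, uniformly in the other parameters.

**Parameters.** Put
$$\rho_0=\ell^{16}\max\Big\{\frac{n^2K^6}{d},\ \frac{nK^4}{d^{1/3}},\ 1\Big\},$$
and let $\rho$ be the least power of two that is at least $\min\{\rho_0,n\}$. Then
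$$\sqrt\rho\le\sqrt2\,\ell^8K^3\kappa_*. \tag{3}$$

If $\rho_0<n$, the *levels* are $m=\rho,2\rho,\dots,n$. In that case $d>nK^6\ell^{16}$, and the number of levels is $H\le2\ell$. If $\rho_0\ge n$, there are no levels, $\rho=n$, and all sums over levels are empty. Set
$$\theta_m^2=\frac{md}{nK^3\ell^3},\qquad\beta=\frac{\sqrt{\rho d}}{nK^3\ell^6},\qquad r=20\sqrt K.$$
When levels exist, $\beta\ge\ell^2$ and $1\le\theta_m\le\sqrt d$. Let $\mathcal I_m$ be the partition of $[n]$ into $m$ equal intervals, and let $I_m(i)$ be the interval containing $i$.

**Lemma A.4.** For $1\le\theta\le\sqrt d$, there are a finite set $\mathcal A$, a smooth map $\Phi_\theta:\mathbb R^d\to\mathbb R^{\mathcal A}$, and sets $S_\theta(y)\subseteq\mathcal A$ with the following properties.

1. $\|\Phi_\theta(x)\|\le1$, with equality on the *shell* $d/2\le\|x\|^2\le2d$. Also $\Phi_\theta(x)=0$ unless $d/4<\|x\|^2<4d$.
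2. For $j\le3$, the $j$-th derivative has operator norm at most $C(\ell/\theta)^j$.
3. The coordinates outside $S_\theta(y)$ vanish near $y$. If $\|x-y\|\ge4\theta$, the restriction of $\Phi_\theta(x)$ to $S_\theta(y)$ has norm at most $d^{-4}$.

**Lemma A.5.** For every closed set $\mathcal T$, there is a function $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on $\mathcal T$ and to $0$ at distance at least $r$ from it. It satisfies $\|\nabla\chi\|\le6/r$ and $\mathrm{Lip}(\nabla\chi)\le16/r^2$.

**The instances.** For each level $m$ and each $I\in\mathcal I_m$, write $\Phi_I=\Phi_{\theta_m}$. Take independent standard Gaussian vectors $\xi_I$, and put
$$G_I=\langle\xi_I,\Phi_I\rangle,\qquad g=\beta\sum_m\sum_{I\in\mathcal I_m}G_I.$$
Apply Lemma A.5 to the closed set
$$\mathcal T=\big\{x:\ \#\{j:x_j<2/K\}\le4d/K,\ \text{ and }G_I(x)\le-\beta/2\text{ for all }I\big\}.$$
Call a point *active* if its distance from $\mathcal T$ is at most $r$.

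Define the wall $\psi$ by $\psi(0)=0$ and $\psi'(t)=-K\min\{1,Kt^-\}$. It is convex, nonincreasing, $K$-Lipschitz and $K^2$-smooth, and it vanishes on $[0,\infty)$. For a *secret* $(I_0,k)\in\mathcal I_\rho\times[d]$, set
$$f_i^0(x)=\frac12\|x\|^2+\sum_{j=1}^d\psi(x_j)+\beta\sum_m m\,G_{I_m(i)}(x),$$
$$f_i^{I_0,k}(x)=f_i^0(x)+\rho\,1\{i\in I_0\}\big[\psi(x_k+3\chi(x))-\psi(x_k)\big].$$
Their averages are
$$f^0=\frac12\|x\|^2+\sum_j\psi(x_j)+g,\qquad f^k=f^0+\psi(x_k+3\chi)-\psi(x_k).$$
The target is $\pi_k\propto e^{-f^k}$, and the warm start is $\pi_0\propto e^{-f^0}$. Put
$$A_k=\{x\in\mathcal T:x_k\le-1/4\},\qquad A_k^+=\{x\text{ active}:x_k\le0\}.$$

**Lemma A.6.** For every $k$, $\mathbb E_\xi\pi_k(A_k)\ge0.39-o(1)$. There is also an event $\mathcal G$ for $\xi$, of probability $1-o(1)$, on which the following hold.

1. For every secret, Assumptions 4.1–4.3 hold with $\mu=3/4$ and $L\le CK^5\kappa_*\ell^{17/2}$. The minimizer is $0$.
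2. An active point $x$ has at most $5d/K$ coordinates that are at most $1/K$. At each level $m$, at least half of the intervals $I\in\mathcal I_m$ satisfy $G_I(x)\le-\beta/4$.

Let $N=\lfloor10^{-6}nK\rfloor$ and $Q=\lfloor N/n\rfloor$. Consider an algorithm that receives $Q$ warm draws and makes at most $N$ queries. Its *reference run* is its run on the components $f_i^0$. Call $(I_0,k)$ *exposed* if, in this run, $A_k^+$ contains the output or a query to a component in $I_0$.

**Lemma A.7.** For a uniformly random independent secret,
$$\mathbb P\big(\mathcal G\text{ holds and the secret is exposed}\big)\le0.004+o(1).$$

*Proof of Theorem 4.5.* On $\mathcal G$, every instance belongs to the class in the theorem, provided $K$ is large. Suppose that an algorithm has expected cost at most $N/100$ on all these instances. Stop it before its cost exceeds $N$. This changes its output with probability at most $0.01$. We may then supply its $Q$ warm draws at the start.

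The functions $f_i^{I_0,k}$ and $f_i^0$ agree near $x$ unless $i\in I_0$ and $x\in A_k^+$. If the secret is not exposed, the true run therefore equals the reference run, and its output lies outside $A_k^+$. By Lemmas A.6 and A.7, the original output law $\hat\pi$ satisfies
$$\mathbb E\Big[1_{\mathcal G}\big(\pi_k(A_k)-\hat\pi(A_k^+)\big)\Big]\ge0.39-0.004-0.01-o(1)>\frac13.$$

Some instance thus has $\pi_k(A_k)-\hat\pi(A_k^+)>1/3$, which gives $\mathrm{TV}>1/3$. The set $A_k^+$ contains the $1/4$-neighborhood of $A_k$, so also
$$\mu\mathcal W_2^2\ge\frac34\cdot\frac13\cdot\frac1{16}=\frac1{64}.$$
Both accuracy requirements fail on this instance. ∎

### A.3 Proof of Corollary 4.6

If $b\le\min\{1/2,1-a/2\}$, then $\kappa\sqrt{n+d}\le\sqrt2\,n$, and Theorem 4.4 applies with arbitrarily small $\delta$. Otherwise $\kappa/\kappa_*$ grows as a positive power of $n$. Theorem 4.5 then applies with $K=n^\gamma$, for a sufficiently small $\gamma>0$ and all large $n$. ∎

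## B Proof of Technical Lemmas

We use four auxiliary lemmas. The first shows that one matrix controls the Gram matrices of the component gradients at almost all points.

**Lemma B.1.** Let $\pi$ be 1-strongly log-concave on $\mathbb R^d$. Let $M:\mathbb R^d\to\mathbb R^{n\times d}$ be Lipschitz and satisfy (2) with $\sigma=1$. If $\mathbb E_\pi MM^\top\preceq I$, then for every integer $p\ge2$,
$$\big(\mathbb E_\pi\|M\|^{2p}\big)^{1/p}\le C_pn^{1/p}\log^p(3d).$$

**Lemma B.2.** Let $\Psi$ map a subset of a ball of radius $3\sqrt d$ in $\mathbb R^{3d}$ into a Euclidean space. Suppose that $\|\Psi\|\le a$ and that $\Psi$ is $ad^5$-Lipschitz. For a standard Gaussian vector $\xi$,
$$\sup|\langle\xi,\Psi\rangle|\le Ca\sqrt{d\ell}$$
with probability at least $1-2e^{-d}$.

For the next lemma, let $\nu_0\propto\exp(-\|x\|^2/2-\sum_j\psi(x_j))$. Define the product measure $\nu_k$ by replacing $\psi(x_k)$ with $\psi(x_k+3)$. For $0\le k\le d$, put
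$$\tau=\beta^2\sum_mm,\qquad Y_k=\int e^{-g-\tau/2}\,d\nu_k,\qquad\tilde\pi_k=Y_k^{-1}e^{-g-\tau/2}\nu_k.$$
In particular, $\tilde\pi_0=\pi_0$.

**Lemma B.3.** We have $\mathbb E(Y_k-1)^2\le Cd^{-3}$. For $Q\le K$, draw $\xi$ and then draw $y_1,\dots,y_Q$ independently from $\tilde\pi_k$. Their joint law is within $o(1)$ in total variation of the following *planted* law: the $y_j$ are independent draws from $\nu_k$, and
$$\xi_I=\xi_I'-\beta\sum_j\Phi_I(y_j),$$
where the $\xi_I'$ are standard Gaussian vectors, independent of each other and of the $y_j$.

**Lemma B.4.** With probability $1-o(1)$, the reference run has the following property. Let $x$ be a query or the output, and suppose that $G_I(x)\le-\beta/4$ for some $I\in\mathcal I_m$. Then $x$ is within $4\theta_m$ of a warm draw or of an earlier query to a component in $I$.

### B.1 Proof of Lemma A.1

Fix $\tilde x$. Let $\Sigma=\mathbb E_\pi JJ^\top+\sigma^2I$ and $M=\Sigma^{-1/2}J$. Lemma B.1 applies to $M$. Hence the matrix
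$$S=\Sigma^{-1/2}(JJ^\top+\sigma^2I)\Sigma^{-1/2}$$
satisfies $\mathbb E_{\pi_0}\|S\|^2\le3(B+1)^2\le12B^2$.

For fixed $z$, the function $\phi=(\|J^\top z\|^2+\sigma^2\|z\|^2)^{1/2}$ is $\sigma\|z\|$-Lipschitz and at least $\sigma\|z\|$. The variance bound and $\pi_0\le3\pi$ give
$$(\mathbb E_\pi\phi^2)^{1/2}\le\mathbb E_{\pi_0}\phi+(1+\sqrt3)\sigma\|z\|\le4(\mathbb E_{\pi_0}\phi^2)^{1/2}.$$
Thus $\mathbb E_{\pi_0}S\succeq I/16$. The truncated matrix $S\,1\{\|S\|\le400B^2\}$ therefore has mean at least $I/32$.

We apply the matrix Chernoff inequality (Tropp, 2012). It states that the average of $Q$ independent positive semidefinite $n\times n$ matrices, each with norm at most $b$ and mean at least $aI$, is at least $aI/2$ except with probability $ne^{-Qa/(8b)}$. It follows that $V\succeq B\Lambda^2\Sigma$ except with probability $ne^{-c\Lambda}$. On this event $\mathbb E_\pi\alpha\le1/\Lambda$, and concentration proves the first claim.

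For the second claim,
$$\|J(y)\|_F^2\le2\sigma^2\big(\|y-\tilde x\|^2+\|\tilde x-x^*\|^2\big).$$
So $\mathbb E\operatorname{tr}V\le CB\Lambda^2\sigma^2(d+n)$. Now use $\sum_i\lambda_i\le\Lambda\sqrt{n\operatorname{tr}V}$. ∎

### B.2 Proof of Lemma A.2

First omit the redraws. Write $y=(x,v,z)$ and
$$\mathcal E(y)=f(x)+\tfrac12\|v\|^2+\tfrac12z^\top Vz.$$
The vector field of the flow is locally Lipschitz, divergence-free, and of linear growth. Along the flow, $\dot{\mathcal E}=\sum_ia_i$. A bounce of type $i$ is a reflection in the metric $I\oplus V$. It preserves $\mathcal E$ and Lebesgue measure, and it changes the sign of $a_i$.

Fix finitely many bounce times $t_j<t$ and types $i_j$. The map $y_0\mapsto y_t$ is then a volume-preserving bijection, and
$$e^{-\mathcal E(y_0)}e^{-\int_0^t\sum_ia_i^+}\prod_ja_{i_j}^+(y_{t_j-})=e^{-\mathcal E(y_t)}e^{-\int_0^t\sum_ia_i^-}\prod_ja_{i_j}^-(y_{t_j}).$$
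On the right, the factor after $e^{-\mathcal E(y_t)}$ is the density of this history for the backward flow with bounce rates $a_i^-$. Its integral over all finite histories is at most $1$.

So the process started from $\bar\pi$ and killed at explosion has law at most $\bar\pi$ at every time. Its expected number of bounces up to time $t$ is at most $t\,\mathbb E_{\bar\pi}\sum_ia_i^+<\infty$. There is therefore no explosion, and the law equals $\bar\pi$. Redraws also preserve $\bar\pi$. ∎

### B.3 Proof of Lemma A.3

In this proof, $\|\cdot\|_2$ and $(\cdot,\cdot)$ refer to $L^2(\bar\pi)$, with the Frobenius norm for matrices. Let $\Pi$ denote integration over $(v,z)$. By Lemma A.2, the generator is $\mathcal L=\mathcal L_1+\Pi-I$, where $\mathcal L_1$ generates a contraction semigroup. Take a mean-zero $h$ in the domain of $\mathcal L^*$, and put $h^\perp=h-\Pi h$. Then
$$\|h^\perp\|_2^2\le-(\mathcal L^*h,h)\le\|\mathcal L^*h\|_2\|h\|_2. \tag{4}$$

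Let $\mathcal L_o=\Delta-\nabla f\cdot\nabla$, and take $u\in C_c^\infty(\mathbb R^d)$. Integration by parts and strong convexity give
$$\|\nabla^2u\|_2^2+\|\nabla u\|_2^2\le\|\mathcal L_ou\|_2^2.$$
Consider the test function
$$\phi=\langle\nabla u(x),\,v-\bar J(x)^\top z\rangle.$$
It satisfies $\Pi\phi=0$ and $\|\phi\|_2\le\sqrt5\|\nabla u\|_2$. Bounces do not change it. Along the flow,
$$\frac{d}{dt}\big(v-\bar J^\top z\big)=-\nabla f-(\partial_v\bar J)^\top z.$$
Dynkin's formula shows that $\phi$ is in the domain of $\mathcal L$, with $\mathcal L\phi=\mathcal L_ou+R$, where
$$R=(v^\top\nabla^2u\,v-\Delta u)-z^\top\bar J\,\nabla^2u\,v-z^\top(\partial_v\bar J)\nabla u-\phi.$$

Each of the four terms has mean zero given $x$. Their norms are at most
$$\sqrt2\|\nabla^2u\|_2,\qquad2\|\nabla^2u\|_2,\qquad3\|\nabla u\|_2,\qquad\sqrt5\|\nabla u\|_2.$$
For the third term, write $\partial_v\bar J=\omega\,\partial_vJ+(\partial_v\omega)J$. Then use (2), the bound $\|\nabla\omega\|\le1$, and the fact that $\nabla\omega=0$ where $\alpha>2$. Altogether, $\|R\|_2\le9\|\mathcal L_ou\|_2$. Therefore
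$$|(\Pi h,\m\mathcal L_ou)|=|(\mathcal L^*h,\phi)-(h^\perp,R)|\le\big(3\|\mathcal L^*h\|_2+9\|h^\perp\|_2\big)\|\mathcal L_ou\|_2.$$

The functions $\mathcal L_ou$ are dense in the mean-zero subspace of $L^2(\pi)$. Indeed, a function $w$ orthogonal to all of them lies in $H^1_{\rm loc}$ by elliptic regularity. It satisfies $\int\zeta^2\|\nabla w\|^2d\pi\le4\int w^2\|\nabla\zeta\|^2d\pi$ for every cutoff $\zeta$, so it is constant.

Combining the last display with (4) gives
$$\|h\|_2\le3\|\mathcal L^*h\|_2+10\sqrt{\|\mathcal L^*h\|_2\|h\|_2},\qquad\text{so}\qquad\|h\|_2\le106\|\mathcal L^*h\|_2.$$

If the initial density is $1+h_0$, the density at the exponential time is $1+h$, where $h-500\mathcal L^*h=h_0$. Since $\|h\|_2\le\|h_0\|_2$, we get $500\|\mathcal L^*h\|_2\le2\|h_0\|_2$. Hence $\|h\|_2\le\frac{212}{500}\|h_0\|_2$. ∎

### B.4 Proof of Lemma A.4

Fix a smooth function $b\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}b(t-j)^2=1$. For $s\in\{\pm1\}^d$ and $j\in\mathbb Z$, put
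$$\varphi_{s,j}(x)=2^{-d/2}\,b(\langle s,x\rangle/\theta-j),\qquad S'(y)=\{(s,j):|\langle s,y\rangle/\theta-j|\le1\}.$$
Then $\|\varphi\|=1$. By the Hölder and Khintchine inequalities, the derivative of order $e\le3$ has norm at most $C\theta^{-e}$.

If $(s,j)\in S'(y)$ and $\varphi_{s,j}(x)\ne0$, then $|\langle s,x-y\rangle|\le2\theta$. When $\|x-y\|\ge4\theta$, the Paley–Zygmund inequality shows that at most a $13/16$ fraction of sign vectors satisfy this. So the restriction of $\varphi(x)$ to $S'(y)$ has squared norm at most $13/16$.

Let $q=\lceil40\ell\rceil$. Take a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,2]$ and is supported in $(1/4,4)$. Define
$$\Phi_\theta(x)=\zeta(\|x\|^2/d)\,\varphi(x)^{\otimes q},\qquad S_\theta(y)=S'(y)^q,$$
and discard the coordinates that vanish identically. The product rule and the bound $(13/16)^{q/2}\le d^{-4}$ give the claims. ∎

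### B.5 Proof of Lemma A.5

We use the regularization of Lasry & Lions (1986). If $\mathcal T$ is empty, take $\chi=0$. Otherwise let $t=r/2$, let $\mathcal T_t$ be the closed $t$-neighborhood of $\mathcal T$, and put
$$u(y)=\Big(1-\frac{\operatorname{dist}(y,\mathcal T_t)^2}{t^2}\Big)^+,\qquad\chi(x)=\inf_y\Big\{u(y)+\frac{2\|x-y\|^2}{t^2}\Big\}.$$
This function takes the required values.

The function $\chi-2\|x\|^2/t^2$ is an infimum of affine functions, so it is concave. Also, $u+\|y\|^2/t^2$ is convex, and
$$\chi(x)+\frac{2\|x\|^2}{t^2}=\inf_y\Big\{u(y)+\frac{\|y\|^2+\|2x-y\|^2}{t^2}\Big\}$$
is therefore convex. Thus $\mathrm{Lip}(\nabla\chi)\le4/t^2=16/r^2$. Since $0\le\chi\le1$, it follows that $\|\nabla\chi\|^2\le32/r^2$. ∎

### B.6 Proof of Lemma A.6

*Target mass.* Under $\nu_k$, each coordinate $j\ne k$ is below $2/K$ with probability at most
$$\frac{2+\sqrt e}{K\sqrt{\pi/2}}\le\frac3K.$$
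Coordinate $k$ is at most $-1/4$ with probability at least
$$\mathbb P\big(-3\le N(0,1)\le-1/4\big)>0.39.$$
With probability $1-o(1)$, the point lies in the shell and meets the counting condition of $\mathcal T$.

At such a point, the planted law with $Q=1$ gives $G_I\sim N(-\beta,1)$. There are at most $2d$ fields and $\beta\ge\ell^2$, so all tests pass with probability $1-o(1)$. Lemma B.3 gives $\mathbb E\tilde\pi_k(A_k)\ge0.39-o(1)$.

The potential $f^k$ is at least the potential obtained by replacing $\chi$ with $1$, which defines $\tilde\pi_k$. The two agree on $\mathcal T$. Hence $\pi_k(A_k)\ge\tilde\pi_k(A_k)$.

*The event $\mathcal G$.* We require $|Y_k-1|\le0.1$ for $0\le k\le d$. For every level $m$ and every $I\in\mathcal I_m$, we also require, at all points,
$$\|\nabla^2G_I\|\le\frac{C\sqrt d\,\ell^{5/2}}{\theta_m^2},\qquad\Big\|\sum_{I'\in\mathcal I_m}\nabla^2G_{I'}\Big\|\le\frac{C\sqrt{md}\,\ell^{5/2}}{\theta_m^2}, \tag{5}$$
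$$\big\|\nabla(G_{I'})_{I'\in\mathcal I_m}\big\|\le\frac{C\sqrt d\,\ell^{3/2}}{\theta_m}. \tag{6}$$

For (5), apply Lemma B.2 to $(x,u)\mapsto\partial_u^2\Phi_{\theta_m}(x)$, with $u$ a unit vector. Note that $m^{-1/2}\sum_{I'}\xi_{I'}$ is standard Gaussian. For (6), apply it to $(x,u,w)\mapsto w\otimes\partial_u\Phi_{\theta_m}(x)$, with $w$ a unit vector in $\mathbb R^m$ and $m\le d$. Together with Lemma B.3 and a union bound, this gives $\mathbb P(\mathcal G)=1-o(1)$.

*Strong convexity.* By (5),
$$\|\nabla^2g\|\le C\ell^{-1/2}\sum_m\sqrt{\rho/m}\le\frac18.$$
The function $\psi$ is a supremum of affine functions with slopes in $[-K,0]$. Therefore $\psi(x_k+3\chi)$ has curvature at least $-48K/r^2\ge-1/8$. So $f^k$ is $3/4$-strongly convex.

*Average smoothness.* By (5), each $f_i^0$ is $C(K^2+\sqrt{\rho\ell})$-smooth. The bracket in $f_i^{I_0,k}$ is $CK^2$-smooth. It appears with weight $\rho$ in a $1/\rho$ fraction of the components, so it adds at most $C\sqrt\rho K^2$ to $L$. The bound on $L$ now follows from (3).

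*Warm start.* Let $Z_k=\int e^{-f^k}$. Since $f^k\le f^0$, we have $\pi_0/\pi_k\le Z_k/Z_0$. The normalizing constant of $\nu_k$ is at most twice that of $\nu_0$. Hence $Z_k/Z_0\le2Y_k/Y_0<3$.

*Active points.* A move of length $r$ changes at most $r^2K^2=400K^3\le d/K$ coordinates by $1/K$ or more. This proves the counting claim. By (6), the number of fields at level $m$ that it changes by $\beta/4$ or more is at most
$$\frac{Cr^2d\ell^3}{\beta^2\theta_m^2}\le\frac{Cn^3K^{10}\ell^{18}}{m\rho d}\le\frac m2.$$
The last step uses $m^2\rho\ge\rho^3\ge n^3K^{12}\ell^{48}/d$.

Finally, the origin is not active and all fields vanish near it. Hence $\nabla f^k(0)=0$. ∎

### B.7 Proof of Lemma A.7

The reference run does not depend on the secret. Work on $\mathcal G$ and on the event of Lemma B.4. Let $N_I$ be the number of queries to components in $I\in\mathcal I_\rho$.

If there are no levels, then $\rho=n$. By Lemma A.6, at most $5(N_I+1)d/K$ secrets $(I,k)$ are exposed for each $I$. The exposed fraction is at most $10N/(nK)$, as required.

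Otherwise, let $\mathcal X$ consist of the active points among the queries and the output. For each level, choose a maximal subset $\mathcal X_m\subseteq\mathcal X$ whose pairwise distances exceed $8\theta_m$. The closed balls of radius $4\theta_m$ about its points are disjoint. By Lemmas A.6 and B.4, each ball contains a warm draw or at least $m/2$ queries. Thus
$$|\mathcal X_m|\le Q+\frac{2N}{m}\le\frac{3N}m.$$

Link each point of $\mathcal X$ to a nearest point of $\mathcal X_\rho$. For $m>\rho$, link each point of $\mathcal X_{m/2}$ to a nearest point of $\mathcal X_m$. A link into level $m$ has length at most $8\theta_m$. It therefore changes at most $64\theta_m^2K^2H^2$ coordinates by more than $1/(KH)$.

Suppose that a point $x$ exposes $(I,k)$, so that $x_k\le0$. Follow its $H$ links to a point $y\in\mathcal X_n$. Either $y_k\le1/K$, or one of the links changes coordinate $k$ by more than $1/(KH)$.

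The first alternative accounts for at most $(3N/n)(5d/K)$ coordinates. For the second, there are at most $6N/m$ links into each level $m>\rho$. Into level $\rho$, at most $N_I+1$ links are relevant to $I$, and the average of this number over $I$ is at most $6N/\rho$. The exposed fraction is consequently at most
$$\frac{15N}{nK}+\frac1d\sum_m\frac{6N}{m}\cdot64\theta_m^2K^2H^2=\frac{N}{nK}\Big(15+\frac{384H^3}{\ell^3}\Big)\le\frac{4000N}{nK}\le0.004.\qquad∎$$

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

Both inequalities in (2) survive composition with a 1-Lipschitz map. By Caffarelli's theorem, we may take $\pi=N(0,I)$.

Let $W$ be a Brownian motion in $\mathbb R^d$, and write $\mathbb E_t$ for expectation given $W_t$. Evaluate $M$ and its derivatives at $W_1$. Consider the martingale
$$F_t=\mathbb E_t[MM^\top],\qquad F_0\preceq I.$$
Fix $t<1$ and put $s=1-t$. Conditions (2) are invariant under rotations of $\mathbb R^n$, so assume that $F_t$ is diagonal, with entries $\gamma_a$. Let $M_a$ be row $a$ of $M$, and define $U_{ab}\in\mathbb R^d$ by
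$$(U_{ab})_k=\mathbb E_t\langle\partial_kM_a,M_b\rangle.$$
Then $d(F_t)_{ab}=\langle U_{ab}+U_{ba},dW_t\rangle$.

We need two estimates. The first follows from Jensen's inequality and the first part of (2):
$$\sum_a\|U_{ab}\|^2\le\mathbb E_t\sum_k\|(\partial_kM)M_b\|^2\le\gamma_b. \tag{7}$$
The second is that, for every $\gamma\ge0$,
$$\sum_{b:\,\gamma_b\le\gamma}\|U_{ab}\|^2\le\gamma_a\,(\gamma/s+1). \tag{8}$$

To prove (8), take vectors $Z_b\in\mathbb R^d$, indexed by these $b$, with $\sum_b\|Z_b\|^2=1$. Put
$$X_k=\sum_b(Z_b)_kM_b,\qquad D=\sum_k\Big(\frac{(W_1-W_t)_k}{s}X_k-\partial_kX_k\Big).$$
Gaussian integration by parts gives $\sum_b\langle Z_b,U_{ab}\rangle=\mathbb E_t\langle M_a,D\rangle$, and also
$$\mathbb E_t\|D\|^2=\frac1s\sum_k\mathbb E_t\|X_k\|^2+\sum_{k,l}\mathbb E_t\langle\partial_lX_k,\partial_kX_l\rangle.$$
The first term equals $s^{-1}\sum_b\gamma_b\|Z_b\|^2\le\gamma/s$. By the second part of (2), the last term equals
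$$\mathbb E_t\sum_{b,b'}\langle\partial_{Z_{b'}}M_b,\partial_{Z_b}M_{b'}\rangle\le\mathbb E_t\sum_{b'}\|\partial_{Z_{b'}}M\|_F^2\le1.$$
The Cauchy–Schwarz inequality proves (8).

By Itô's formula, the drift of $\operatorname{tr}F_t^p$ is at most
$$2p^2\sum_{a,b}\max\{\gamma_a,\gamma_b\}^{p-2}\|U_{ab}\|^2.$$
Let $\eta=1/\log(3d)$. Use (7) for the pairs with $\gamma_b\ge\eta\gamma_a$, and use (8) for the others. The drift is then at most
$$2p^2\Big(\frac\eta s\operatorname{tr}F_t^p+2\eta^{2-p}\operatorname{tr}F_t^{p-1}\Big).$$

All moments are finite because $M$ is Lipschitz. For $y(t)=(\mathbb E\operatorname{tr}F_t^p)^{1/p}$, Hölder's inequality gives
$$y'\le2p\Big(\frac{\eta\,y}{1-t}+2\eta^{2-p}n^{1/p}\Big),\qquad y(0)\le n^{1/p}.$$
At $t=1-1/(3d)$, this yields
$$y(t)\le e^{2p}(1+4p\,\eta^{2-p})\,n^{1/p}.$$

Finally,
$$\|M\|\le\|F_t\|^{1/2}+\|M-\mathbb E_tM\|_F.$$
The last term is at most $\|W_1-W_t\|+1$, whose moments are bounded independently of $d$ at this value of $t$. ∎

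### C.2 Proof of Lemma B.2

For $0<t\le a$, the image of $\Psi$ has a $t$-net of size at most $(Cd^6a/t)^{3d}$. Dudley's entropy integral therefore bounds the expected supremum by $Ca\sqrt{d\ell}$. The supremum is an $a$-Lipschitz function of $\xi$, so Gaussian concentration completes the proof. ∎

### C.3 Proof of Lemma B.3

The claim is trivial if there are no levels. Otherwise, let $\Gamma(x,y)=\mathbb E\,g(x)g(y)$. We have
$$|\Gamma|\le\tau\le2n\beta^2\le d/\ell,$$
and $\Gamma(x,x)=\tau$ on the shell. Call two points *far* if their distance is at least $4\theta_n$. For far points, Lemma A.4 gives $|\Gamma(x,y)|\le\tau d^{-4}\le d^{-3}$.

Each coordinate of $\nu_k$ has density at most twice the standard Gaussian density. All but at most one have second moment $1+o(1)$. By Bernstein's inequality, a draw lies in the shell except with probability $e^{-cd}$. Since $\theta_n^2=o(d)$, two independent draws are also far except with probability $e^{-cd}$. Hence
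$$\mathbb EY_k=\int e^{(\Gamma(x,x)-\tau)/2}d\nu_k\ge1-e^{-cd},$$
$$\mathbb EY_k^2\le\iint e^{\Gamma}d\nu_k\,d\nu_k\le e^{d^{-3}}+e^{\tau-cd}.$$
This proves the moment bound.

Under the original joint law, $Y_k\ge1-1/d$ with probability $1-O(1/d)$. The probability that this holds while some pair of draws is not far is at most $4Q^2e^{\tau-cd}$. Outside these two exceptional events, the density of the planted law relative to the original law is
$$Y_k^Q\exp\Big(\frac12\sum_j\big(\tau-\Gamma(y_j,y_j)\big)-\sum_{j<j'}\Gamma(y_j,y_{j'})\Big)\ge(1-1/d)^Qe^{-Q^2d^{-3}}.$$
Since $Q\le d^{1/4}$, this is at least $1-o(1)$. The total variation bound follows. ∎

### C.4 Proof of Lemma B.4

We may assume that levels exist, so that $n,N\le d$. By Lemma B.3, we may use the planted law. Condition on the warm draws and on the algorithm's randomness.

When the algorithm queries $(i,y)$, reveal the coordinates of $\xi'_{I_m(i)}$ in $S_{\theta_m}(y)$, at every level $m$. By Lemma A.4, they determine the answer. Given the past, the unrevealed coordinates remain independent standard Gaussians.

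Consider the coordinates of one $\xi_I'$ that are newly revealed at $y$. Apply Lemma B.2, conditionally on the past, with $a=d^{-4}$. It shows that their contribution to $G_I(x)$ has absolute value at most $Cd^{-4}\sqrt{d\ell}$, simultaneously for all $x$ with $\|x-y\|\ge4\theta_m$. A union bound makes this true for every query and level, with probability $1-o(1)$.

Now let $x$ be the next query or the output. Suppose that it is farther than $4\theta_m$ from all warm draws and from all earlier queries to $I$. Then $G_I(x)$ is a sum of three parts.

- The planted shift has absolute value at most $\beta Qd^{-4}\le1$.
- The previously revealed part has absolute value at most $CNd^{-4}\sqrt{d\ell}\le1$.
- The remaining part is conditionally centered Gaussian, with variance at most $1$.

A union bound over at most $2n(N+1)$ pairs $(x,I)$ bounds every such Gaussian part by $\ell$ in absolute value, with probability $1-o(1)$. Thus $|G_I(x)|\le\ell+2<\beta/4$, which proves the lemma. ∎
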